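# A Rademacher Complexity Bound for Adaptively Chosen Queries, and a Cube-Root Law for Holdout Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Stefani and Upfal proposed to reuse a holdout sample for as long as the Rademacher Complexity of the queries asked so far stays small. Their guarantee fails as stated. We prove that it holds once the answers use random weights and one term is added, namely a localized Rademacher Complexity of the span of the queries. The bound is computed from the sample alone and gives an efficient stopping rule. We then find the sample size needed for $k$ adaptive queries that, in hindsight, lie in a kernel class of radius $\Gamma$. For $13\log_2k\le\Gamma\le k^{1/4}$ and $k\ge\mathrm{poly}(1/\epsilon)$, it is $\tilde\Theta((k\Gamma^2)^{1/3}/\epsilon)$. The best general bound is $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$.

## I. Introduction

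A holdout sample loses its validity when new tests are chosen from the results of earlier ones. In the worst case, $m$ points support only about $m^2$ adaptive queries. Many analyses, however, evaluate closely related models. One would like to charge such an analysis for the complexity of the queries it actually asks, without a class being declared in advance. This is the aim of the RadaBound procedure of De Stefani and Upfal [1].

**Our Results:** Let $\mathcal F_k$ be the first $k$ queries, and let $\Psi(\mathcal F_k,\bar x)$ be the largest gap between their sample means and true means. The main theorem of [1] asserts that $\Psi$ is controlled by the Rademacher Complexity of $\mathcal F_k$. Section II gives a counterexample with two queries. We prove three results in its place.

1. *A valid bound* (Theorem 2). With our way of answering, for every adaptive user, with probability at least $1-\delta$,
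$$\Psi(\mathcal F_k,\bar x)\le 2R^{\mathcal F_k}_{\bar x}+17R^{\mathcal G_k}_{\bar x}+21\sqrt{\ln(2/\delta)/m}.$$
Here $R_{\bar x}$ is the Empirical Rademacher Complexity, and $\mathcal G_k$ is an explicit ellipsoid in the span of the queries asked.

2. *An efficient stopping rule* (Theorem 3). Our procedure, SpectraBound, keeps both the answers and the sample means within $\epsilon$ of the true means. Suppose the queries turn out to lie within total squared distance $V$ of some $D$-dimensional space. Then it keeps answering provided $m\ge\tilde O((D+\sqrt V+1)/\epsilon^2)$. It is not told $k$, $D$ or $V$.

3. *A cube-root law* (Theorems 4 and 5). Suppose the queries turn out to lie in a kernel class of radius $\Gamma\ge13\log_2k$, where the kernel may depend on the whole interaction. For $k\ge\mathrm{poly}(1/\epsilon)$, the optimal sample size for $\epsilon$-accurate answers is
$$\tilde\Theta\Big(\min\big\{\sqrt k,\ (k\Gamma^2)^{1/3}\big\}\big/\epsilon\Big).$$
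The $\sqrt k$ branch was known [6], [8]. Both directions of the cube-root branch are new.

The tilde hides powers of $\log(k/(\epsilon\delta))$. None of our upper bounds depends on the size of the domain.

**Related Work:** Differential privacy answers $k$ adaptive queries from $\tilde O(\sqrt k/\epsilon^2)$ points [2], [4]. This is optimal in the worst case if the sample means must also stay accurate [5]. When only the answers must be accurate, Gribelyuk et al. [6] recently obtained $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$, matching the lower bounds of [7], [8].

Earlier refinements use the variances of the individual queries [9], [10], or the number of wrong guesses made by the user [3], [11]. Mania et al. [12] use similarity among models, but over all the models that could have been submitted. Nikolov, Tang and Ullman [13] privately release a non-adaptive stream of queries with error governed by its $\gamma_2$ norm, up to factors that grow with the domain. Nikolov and Tang [14] study the adaptive version of that problem. We know of no earlier generalization bound in terms of the spectrum of the queries actually asked.

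Several of our tools are borrowed. Noise shaped by the sample covariance is used in [15], and leverage scores measure individual privacy loss in [16]. Averaging over the posterior of the sample comes from [17]. Theorem 4 follows the estimator–corrector–learner scheme of [6], with a new estimator and a new learner. Theorem 5 adapts the fingerprinting attack of [7], [8], [18].

**Paper organization:** Section II defines the process, and Section III bounds $\Psi$. Section IV gives the algorithm. Section V proves the cube-root law, and Section VI compares the results with those based on differential privacy.

## II. The SpectraBound

The holdout $\bar x=(x_1,\dots,x_m)$ is drawn from $\mathcal D^m$, where $\mathcal D$ is a distribution on a domain $\mathcal X$. A query is a function $f:\mathcal X\to[0,1]$, and all maps are assumed measurable. We write $\mathcal D[f]$ for the true mean and $\tilde{\mathrm E}_{\bar x}[f]$ for the sample mean. For $\mathcal F_k=(f_1,\dots,f_k)$,
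$$\Psi(\mathcal F_k,\bar x)=\max_{t\le k}\big|\tilde{\mathrm E}_{\bar x}[f_t]-\mathcal D[f_t]\big|.$$

**Why exact answers fail:** RadaBound returns exact sample means. It halts when twice its Rademacher estimate, plus a term that vanishes as $m\to\infty$, exceeds $\epsilon$. A folklore attack defeats it.

Let $\mathcal D$ be uniform on $\{1,\dots,2m\}$ and let $f_1(x)=(m+1)^{-x}$. The digits of $m\tilde{\mathrm E}_{\bar x}[f_1]$ in base $m+1$ reveal the sample. Let $f_2$ be the indicator of the sampled values. Then $\Psi\ge1/2$, while the Rademacher estimate for $\{\pm f_1,\pm f_2\}$ has expectation at most $2/\sqrt m$. With $\epsilon=1/4$ and $\delta$ fixed, both queries are therefore answered with probability tending to one.

The argument in [1] conditions on the earlier answers being accurate, whereas the user sees their values.

**The process:** Fix noise levels $\eta_t>0$. Draw $g\sim N(0,I_m)$ once and keep it hidden. The answer to $f_t$ is
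$$a_t=\frac1m\sum_{i=1}^m(1+g_i)f_t(x_i)+\eta_t\xi_t,\tag{1}$$
where the $\xi_t$ are independent standard normal variables.

The user may know $\mathcal D$. By conditioning on the user's coins, we may assume that $f_t$ is a function of $a_1,\dots,a_{t-1}$. The *transcript* is $T=(a_1,\dots,a_k)$.

Let $Y$ be the $k\times m$ matrix with entries $f_t(x_i)/(m\eta_t)$, and define
$$H=I-(I+Y^\top Y)^{-1},\qquad \tau_i=H_{ii},\qquad d=d_k=\operatorname{tr}H.$$
We call $\tau_i$ the *leverage* of $x_i$ and $d$ the *effective dimension*. If $y_i$ is the $i$-th column of $Y$ and $G=I+\sum_iy_iy_i^\top$, then
$$H=Y^\top G^{-1}Y,\qquad\tau_i=y_i^\top G^{-1}y_i,\qquad d=k-\operatorname{tr}G^{-1}.\tag{2}$$

**Removing one point:** For $n\le m$, let $\Pr_n$ and $\mathrm E_n$ refer to the process run with the same user on $n$ points, keeping the factor $1/m$ in (1) and in $Y$. Let $p(T\mid\bar x)>0$ be the density of the transcript. Write $\bar x_{-i}$ for the sample without $x_i$, and put
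$$r_i=\frac{p(T\mid\bar x_{-i})}{p(T\mid\bar x)}.$$
For every $\phi\ge0$, with $x'\sim\mathcal D$ independent of everything else,
$$\mathrm E_n\big[r_i\,\phi(T,\bar x_{-i},x_i)\big]=\mathrm E_{n-1}\big[\phi(T,\bar x,x')\big].\tag{3}$$
The Gaussian weights make $r_i$ explicit.

**Lemma 1.** *The following hold under $\Pr_n$, for bounded real-valued queries.*

*(a) Given $(\bar x,T)$, the law of $g$ is $N(\hat g,I-H)$ for some $\hat g=\hat g(\bar x,T)$. For every $v\in\mathbb R^n$,*
$$\mathrm E_n\,e^{\langle v,\hat g\rangle-v^\top Hv/2}=1,\qquad\text{and}\qquad \mathrm E_n\,e^{\|\hat g\|^2/4-d/2}\le1.$$

*(b) We have*
$$r_i=\frac1{\sqrt{1-\tau_i}}\exp\Big(\frac12-\frac{(1+\hat g_i)^2}{2(1-\tau_i)}\Big),\qquad(1-r_i)_+\le|\hat g_i|+2\tau_i.$$

*(c) For fixed $T$, removing a point does not increase $d$ and does not decrease the other leverages.*

*Proof.* (a) Fixing $T$ fixes the queries. The density of $T$ given $(\bar x,g)$ is then a product of $k$ normal densities. As a function of $g$, its logarithm is $-\|Yg\|^2/2$ plus an affine term. The posterior is therefore normal with covariance $(I+Y^\top Y)^{-1}$.

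Computing $\mathrm E\,e^{\langle v,g\rangle}=e^{\|v\|^2/2}$ by conditioning on $(\bar x,T)$ gives the identity. Averaging it over $v\sim N(0,I)$, as in the method of mixtures [20], gives
$$\mathrm E_n\Big[\det(I+H)^{-1/2}\exp\big(\tfrac12\hat g^\top(I+H)^{-1}\hat g\big)\Big]=1.$$
The inequality follows from $H\preceq I$ and $\det(I+H)\le e^d$.

(b) Removing $x_i$ has the same effect on (1) as setting $g_i=-1$. By Bayes' rule, $r_i$ is the posterior density of $g_i$ at $-1$ divided by its prior density there (the Savage–Dickey ratio [19]). This is the stated formula.

Put $\gamma=|\hat g_i|$ and $s=\sqrt{1-\tau_i}$. For the inequality we may assume $\gamma+2\tau_i<1$, that is, $1+\gamma<2s^2$. On $[0,\infty)$ the function $e^{(1-z^2)/2}$ is decreasing and 1-Lipschitz, and it equals 1 at $z=1$. Hence
$$1-r_i\le\frac{1+\gamma}s-1=\gamma+(1+\gamma)\frac{1-s}s\le\gamma+2s(1-s)\le\gamma+\tau_i.$$

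(c) Removing a point decreases $G$ in the semidefinite order. Apply (2). ∎

## III. Bounding $\Psi(\mathcal F_k,\bar x)$ by Two Rademacher Complexities

**Definition 1.** With independent uniform signs $\sigma_i$, the Empirical Rademacher Complexity of a class $\mathcal F$ is
$$R^{\mathcal F}_{\bar x}=\mathrm E_\sigma\sup_{f\in\mathcal F}\Big|\frac1m\sum_i\sigma_if(x_i)\Big|.$$
The *localized span* of the queries is
$$\mathcal G_k=\Big\{h=\sum_{t\le k}u_tf_t\ :\ \tilde{\mathrm E}_{\bar x}[h^2]+m\sum_{t\le k}\eta_t^2u_t^2\le1\Big\}.$$

The next lemma is the usual computation for an ellipsoid (compare [21]).

**Lemma 2.** $R^{\mathcal G_k}_{\bar x}\le\sqrt{d_k/m}\le\sqrt2\,R^{\mathcal G_k}_{\bar x}$.

*Proof.* Put $v_t=m\eta_tu_t$. Then $h(x_i)=\langle v,y_i\rangle$, and the constraint reads $v^\top Gv\le m$. By (2), the supremum in Definition 1 equals $\|H^{1/2}\sigma\|/\sqrt m$, whose second moment is $d_k/m$. The first inequality is Jensen's. The second is the Khintchine–Kahane inequality [22], which states that $(\mathrm E\|\sum_i\sigma_iz_i\|^2)^{1/2}\le\sqrt2\,\mathrm E\|\sum_i\sigma_iz_i\|$ for any vectors $z_i$. ∎

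### A. Concentration of statistics chosen from the transcript

Our main tool is a form of McDiarmid's inequality in which the statistic may depend on the answers. We show that a large deviation on $n$ points forces a slightly smaller but more probable one on $n-1$ points. Since probabilities cannot exceed one, the original deviation must be rare.

**Theorem 1.** *For each transcript $T$, let $\Phi_T:\mathcal X^m\to\mathbb R$ be symmetric, have mean zero under $\mathcal D^m$, and change by at most 1 when one argument is replaced. Then for every $L>0$,*
$$\Pr\Big(\Phi_T(\bar x)>4\sqrt{md_k}+7\sqrt{mL}\Big)\le2e^{-L}.$$

*Proof.* Since $\Phi_T\le m$, we may assume $\ln2\le L\le m/49$. Put
$$u=\sqrt{2mL},\qquad\rho(d)=2\sqrt{m(2d+4L)}+4d.$$
Note that $\lceil u\rceil<m$.

Let $\Phi^{(n)}$ be $\Phi_T$ with its last $m-n$ arguments averaged over $\mathcal D$, holding $T$ fixed. For $m-\lceil u\rceil\le n\le m$, define
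$$S_n=\big\{(T,x_1,\dots,x_n):\ \Phi^{(n)}\ge\rho(d)+2u-(m-n)\big\},\qquad p_n=\Pr\nolimits_n(S_n),$$
where $d$ is computed on these $n$ points.

Fix $n>m-\lceil u\rceil$, so that $2u-(m-n)\ge u$. Write $\Phi^{(n)}=\sum_{i\le n}Z_i$, where
$$Z_i=\Phi^{(i)}(x_1,\dots,x_i)-\Phi^{(i-1)}(x_1,\dots,x_{i-1}).$$
Then $|Z_i|\le1$. Moreover, $Z_i$ has mean zero when $x_i$ is redrawn from $\mathcal D$ with $T$ and the other points held fixed.

By symmetry, $\Phi^{(n-1)}(\bar x_{-i})\ge\Phi^{(n)}(\bar x)-1$. Together with Lemma 1(c), this shows that $(T,\bar x)\in S_n$ implies $(T,\bar x_{-i})\in S_{n-1}$. As $1+Z_i\ge0$, identity (3) gives
$$\mathrm E_n\big[1_{S_n}r_i(1+Z_i)\big]\le\mathrm E_n\big[1_{S_{n-1}}(T,\bar x_{-i})\,r_i(1+Z_i)\big]=p_{n-1}.\tag{4}$$

In the other direction, $r_i(1+Z_i)\ge1+Z_i-2(1-r_i)_+$. By Lemma 1(b) and Cauchy–Schwarz, on $S_n$ we have
$$\sum_ir_i(1+Z_i)\ge n+\Phi^{(n)}-2\sqrt m\,\|\hat g\|-4d\ge n+u-2\sqrt m\,W,\tag{5}$$
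where $W=(\|\hat g\|-\sqrt{2d+4L})_+$.

Let $X=\|\hat g\|^2/4-d/2$. If $W>0$, then
$$W=\frac{4(X-L)}{\|\hat g\|+\sqrt{2d+4L}}\le\frac{X-L}{\sqrt L}\le\frac{e^{X-L-1}}{\sqrt L}.$$
Lemma 1(a) and $L\ge\ln2>\sqrt2/e$ now give $2\sqrt m\,\mathrm E_nW\le ue^{-L}$.

Summing (4) over $i$ and using (5), we obtain $(n+u)p_n\le np_{n-1}+ue^{-L}$. Equivalently,
$$p_n-e^{-L}\le\frac n{n+u}\big(p_{n-1}-e^{-L}\big).$$
Iterating $\lceil u\rceil$ times, and using $\ln(1+z)\ge z/2$ on $[0,1]$,
$$p_m\le e^{-L}+(1+u/m)^{-u}\le e^{-L}+e^{-u^2/(2m)}=2e^{-L}.$$

Finally, suppose $\Phi_T(\bar x)>4\sqrt{md}+7\sqrt{mL}$. Then $d<m/16$, so $4d\le\sqrt{md}$. It follows that
$$\rho(d)+2u\le(2\sqrt2+1)\sqrt{md}+(4+2\sqrt2)\sqrt{mL}<\Phi_T(\bar x),$$
and so $S_m$ occurs. ∎

**Theorem 2.** *For every $\mathcal D$, every user, every $k$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Psi(\mathcal F_k,\bar x)\le2R^{\mathcal F_k}_{\bar x}+12\sqrt{\frac{d_k}m}+21\sqrt{\frac{\ln(2/\delta)}m}.$$
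*The middle term is at most $17R^{\mathcal G_k}_{\bar x}$.*

*Proof.* For fixed $T$ the class $\mathcal F_k$ is fixed. The function
$$\bar z\mapsto\tfrac m3\big(\Psi(\mathcal F_k,\bar z)-2R^{\mathcal F_k}_{\bar z}\big)$$
is symmetric and changes by at most 1 when one point is replaced. By the standard symmetrization inequality, its mean under $\mathcal D^m$ is at most zero. Subtract this mean and apply Theorem 1 with $L=\ln(2/\delta)$. The last claim follows from Lemma 2. ∎

## IV. The SpectraBound Algorithm

The algorithm runs process (1) with
$$L_t=\ln\frac{7t(t+1)}\delta,\qquad\eta_t=\frac\epsilon{\sqrt{8L_t}}.$$

**Computing the bound:** It maintains $K=(I+Y^\top Y)^{-1}$ by rank-one updates. Each step takes $m$ evaluations of the query and $O(m^2)$ arithmetic operations.

> **Algorithm 1.** SpectraBound$(\bar x,\epsilon,\delta)$
>
> Draw $g\sim N(0,I_m)$ and set $K\leftarrow I_m$. On receiving $f_t$:
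> 1. Set $d_{t-1}\leftarrow m-\operatorname{tr}K$.
> 2. If $6\sqrt{d_{t-1}/m}+11\sqrt{L_t/m}>\epsilon/2$, halt.
> 3. Return $a_t$ as in (1).
> 4. With $q=(f_t(x_i)/(m\eta_t))_{i\le m}$, set $K\leftarrow K-Kqq^\top K/(1+q^\top Kq)$.

**Stopping rule:** To describe how long the algorithm runs, we use two measures of the queries asked.

**Definition 2.** Let $V_D$ be the minimum, over linear spaces $U$ of functions with $\dim U\le D$, of
$$\sum_{t\le k}\min_{h\in U}\tilde{\mathrm E}_{\bar x}[(f_t-h)^2].$$
The *kernel radius* $\gamma_2(\mathcal F_k)$ is the least $\Gamma$ for which there are Hilbert space vectors with $\|u_t\|\le1$, $\|\phi(x)\|\le\Gamma$ and $f_t(x)=\langle u_t,\phi(x)\rangle$ for all $t\le k$ and $x\in\mathcal X$.

The kernel radius is the usual $\gamma_2$ norm of the matrix $(f_t(x))$, and it is at most $\sqrt k$. It is subadditive, and it is submultiplicative under entrywise products (take tensor products of the vectors). It does not grow when rows or columns are deleted or repeated.

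**Lemma 3.** *Let $\eta=\min_{t\le k}\eta_t$. Then $d_k\le D+V_D/(m\eta^2)$ for every $D$. Also, on any $n$ points,*
$$d\le\frac{\gamma_2(\mathcal F_k)\sqrt{kn}}{2m\eta}.$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the restriction of the optimal $U$ to the sample. Since $H\preceq I$ and $H\preceq Y^\top Y$,
$$d=\operatorname{tr}(\Pi H)+\operatorname{tr}((I-\Pi)H)\le D+\|Y(I-\Pi)\|_F^2\le D+V_D/(m\eta^2).$$

For the second claim, let $s_j$ be the singular values of $Y$. Then $d=\sum_js_j^2/(1+s_j^2)\le\frac12\sum_js_j$. The matrix $Y$ is a product of two factors with Frobenius norms at most $\sqrt k/(m\eta)$ and $\gamma_2(\mathcal F_k)\sqrt n$. The product of these norms bounds $\sum_js_j$. ∎

**Theorem 3.** *For every $\mathcal D$ and every user, with probability at least $1-\delta$, all the queries that SpectraBound answers satisfy*
$$|a_t-\mathcal D[f_t]|\le\epsilon,\qquad|\tilde{\mathrm E}_{\bar x}[f_t]-\mathcal D[f_t]|\le\epsilon/2.$$
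*Moreover, for an absolute constant $C$, it does not halt at step $k$ if*
$$m\ge\frac C{\epsilon^2}\Big(L_k+\min\Big\{\min_D\big(D+\sqrt{V_DL_k}\big),\ \big(k\,\gamma_2(\mathcal F_k)^2L_k\big)^{1/3}\Big\}\Big).$$

*Proof.* Consider the process that never halts. It agrees with the algorithm until the algorithm halts. The query $f_t$ is a function of the first $t-1$ answers. Theorem 1, applied to $\pm\sum_i(f_t(x_i)-\mathcal D[f_t])$, gives
$$|\tilde{\mathrm E}_{\bar x}[f_t]-\mathcal D[f_t]|\le4\sqrt{d_{t-1}/m}+7\sqrt{L_t/m}$$
except with probability $4e^{-L_t}$.

Now apply Lemma 1(a) after $t-1$ steps. Except with probability $e^{-L_t}$, we have $\|\hat g\|^2\le2d_{t-1}+4L_t$. Given the sample and the earlier answers, $a_t-\tilde{\mathrm E}_{\bar x}[f_t]$ is normal. Its mean is at most $\|\hat g\|/\sqrt m$ in absolute value, and its variance is at most $1/m+\eta_t^2$. So, except with total probability $3e^{-L_t}$,
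$$|a_t-\tilde{\mathrm E}_{\bar x}[f_t]|\le\sqrt{2d_{t-1}/m}+(2+\sqrt2)\sqrt{L_t/m}+\epsilon/2.$$
If line 2 does not halt, these two bounds imply the claimed ones. The failure probabilities sum to $\sum_t7e^{-L_t}=\delta$.

Line 2 does not halt at step $k$ when $d_k+L_k\le c\epsilon^2m$, for a small absolute constant $c$. Lemma 3 with $\eta^2=\epsilon^2/(8L_k)$ shows that the stated condition ensures this. ∎

## V. The Optimal Sample Size for a Given Kernel Radius

In this section only the answers are required to be accurate. The domain is finite, of arbitrary size.

### A. Upper bound

As in [6], we remove the bias of the answers by multiplying the queries by learned weights. The new difficulty is that changing the weights can inflate the kernel radius. We therefore need weights that vary little at every point and on every time scale.

A *dyadic interval* has the form $(i2^j,(i+1)2^j]$, and $j$ is its *scale*. The next lemma is the binary tree factorization of [23].

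**Lemma 4.** *Let $w_0,\dots,w_B$ be functions with $|w_0|\le1$, and let $\ell=\lfloor\log_2B\rfloor+1$. Suppose that for each $x$ and each scale, the sum of $(w_t(x)-w_s(x))^2$ over the dyadic intervals $(s,t]\subseteq(0,B]$ of that scale is at most $Q$. Then $\gamma_2(w_0,\dots,w_B)\le(\ell+1)\sqrt{1+Q}$.*

*Proof.* Let $\phi(x)$ list $w_0(x)$ and all the dyadic increments at $x$. Then $\|\phi(x)\|^2\le1+\ell Q$, and each $w_b$ is a sum of at most $\ell+1$ coordinates of $\phi$. ∎

**The estimator:** With a small sample, the answers (1) may be biased. They are nevertheless all close to the means under one bounded reweighting of $\mathcal D$. Let $\Theta$ be the set of functions $\mathcal X\to[1/12,9]$, and let $0<\alpha<1/4$.

**Lemma 5.** *For every $\Gamma'\ge1$ there are a noise level $\eta$ and a sample size $m=\tilde O((k\Gamma'^2)^{1/3}/\alpha)$ with the following property. Run (1) with $\eta_t=\eta$ on adaptive queries $\psi_t:\mathcal X\to[0,12]$ that satisfy $\gamma_2(\psi_1,\dots,\psi_k)\le\Gamma'$ for every transcript. Then with probability at least $3/4$, some $\theta^*\in\Theta$ has $|a_t-\mathcal D[\theta^*\psi_t]|\le\alpha$ for all $t\le k$.*

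*Proof.* For a small absolute constant $c_0$, put
$$\beta=\frac{c_0\alpha}{\ln(1/\alpha)},\qquad\eta=\frac\beta{\sqrt{2\ln(2k)}},\qquad c=\frac1{8\ln(1/\beta)}\le\frac14.$$
Take the least $m$ with $m^3\ge k\Gamma'^2/(4c^2\eta^2\beta)$.

*Most points have small leverage.* Suppose $n$ points have leverage above $c$, and remove all the others. Lemmas 1(c) and 3 give $cn\le\Gamma'\sqrt{kn}/(2m\eta)$, so $n\le\beta m$. By symmetry, $\Pr(\tau_m>c)\le\beta$.

Apply Lemma 1(a) with $v$ equal to $\pm1/(2c)$ times the $m$-th basis vector. Markov's inequality gives
$$\Pr(|\hat g_m|>1/2,\ \tau_m\le c)\le2e^{-1/(8c)}=2\beta.$$
Hence the event $\mathcal E=\{\tau_m\le c,\ |\hat g_m|\le1/2\}$ fails with probability at most $3\beta$.

*The transcript says little about one point.* Let $\Pr'$ be the law of $(\bar x,T)$ when $T$ is generated without $x_m$. Its density with respect to $\Pr$ is $r_m$. By Lemma 1(b), $r_m\ge1/3$ on $\mathcal E$, and $r_m\le2$ whenever $\tau_m\le c$.

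The leverage of $x_m$, computed on all $m$ points, is nondecreasing in time. The event that it first exceeds $c$ at step $t$ is determined by $\bar x$ and the first $t-1$ answers. On that event, the likelihood ratio of those answers is at most 2. Summing over $t$ gives $\Pr'(\tau_m>c)\le2\beta$. Thus every event $S$ satisfies
$$\Pr(S)\le3\Pr{}'(S)+3\beta,\qquad\Pr{}'(S)\le2\Pr(S)+2\beta.\tag{6}$$

Let $\nu$ be the law of $(T,x_m)$ under $\Pr$, and let $\lambda$ be the product of its marginals. Under $\Pr'$, the variables $T$ and $x_m$ are independent. Apply (6) once to a set $S$ of pairs, and once to its sections $\{T:(T,x)\in S\}$, averaged over $x\sim\mathcal D$. This gives
$$\nu(S)\le6\lambda(S)+9\beta,\qquad\lambda(S)\le6\nu(S)+9\beta.$$

*Construction of $\theta^*$.* Define the measure $\tilde\nu(S)=\mathrm E[(1+\hat g_m)1_{\mathcal E}1_S(T,x_m)]$. On $\mathcal E$ we have $1/2\le1+\hat g_m\le3/2$, so
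$$\lambda(S)/12-\tfrac94\beta\le\tilde\nu(S)\le9\lambda(S)+\tfrac{27}2\beta.$$
Let $\theta^\circ=d\tilde\nu/d\lambda$, and let $\theta^*$ be $\theta^\circ$ clipped to $[1/12,9]$. Taking $S=\{\theta^\circ>9\}$ and $S=\{\theta^\circ<1/12\}$ gives $\int|\theta^\circ-\theta^*|\,d\lambda\le16\beta$.

Now take the conditional expectation of (1) given $T$. The pairs $(x_i,g_i)$ are exchangeable given $T$, so
$$a_t=\mathcal D[\theta^\circ(T,\cdot)\psi_t]+\mathrm E\big[(1+g_m)1_{\mathcal E^c}\psi_t(x_m)\mid T\big]+\eta\,\mathrm E[\xi_t\mid T].$$
Gaussian tail bounds give $\mathrm E[|1+g_m|1_{\mathcal E^c}]=O(\beta\sqrt{\ln(1/\beta)})$ and $\eta\,\mathrm E\max_t|\xi_t|\le\beta$. Therefore, for $c_0$ small enough,
$$\mathrm E\max_t\big|a_t-\mathcal D[\theta^*(T,\cdot)\psi_t]\big|=O\big(\beta\sqrt{\ln(1/\beta)}\big)\le\alpha/4.$$
Markov's inequality completes the proof. ∎

**The learner:** The learner searches for $\theta^*$ by regularized minimization with proximal terms, as in [24]. It makes movement more expensive at points that have already moved a great deal. Put
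$$B=\lceil2\cdot10^5/\alpha^2\rceil,\qquad\ell=\lfloor\log_2B\rfloor+1,\qquad\kappa=1/(400\ell).$$
Start from $\theta_0=\mu_0=w_0=1$ and $\mu_{-1}=0$. An *example* is a function $\psi_b:\mathcal X\to[0,12]$ together with a real label $z_b$. On receiving example $b\le B$, define
$$J_b(\theta)=\sum_{s=0}^{b-1}\mathcal D\big[(\mu_s-\mu_{s-1})(\theta-\theta_s)^2\big]+\sum_{s=1}^b\big(|\mathcal D[\theta\psi_s]-z_s|-\alpha\big)_+.$$
The learner picks some $\theta_b\in\Theta$. The step *succeeds* if $J_b(\theta_b)\le\min_\Theta J_b+1/B$. It then sets, pointwise,
$$\mu_b=\min\Big\{\frac1\alpha,\ 1+\kappa\sum_{\text{dyadic }(s,t]\subseteq(0,b]}\mu_s(\theta_t-\theta_s)^2\Big\},\qquad w_b=\frac{1[\mu_b<1/\alpha]}{\theta_b}.$$
Note that $\mu_b$ is nondecreasing in $b$.

**Lemma 6.** *(a) For any choices of the $\theta_b$, we have $\gamma_2(w_0,\dots,w_b)=O(\ln^2(1/\alpha))$.*

*(b) Using $\alpha^{-O(1)}$ fresh points, each step can be made to succeed with probability at least $1-1/(4B)$.*

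*(c) Suppose all steps succeed, and some $\theta^*\in\Theta$ has $|\mathcal D[\theta^*\psi_b]-z_b|\le\alpha$ for every example. Then $\mathcal D[\mu_b]\le2$ for all $b$. Furthermore, $|\mathcal D[\theta_{b-1}\psi_b]-z_b|\ge2\alpha$ cannot hold for all $b=1,\dots,B$.*

*Proof.* (a) Fix $x$ and a scale. Each interval $(s,t]$ with $\mu_t(x)<1/\alpha$ satisfies $\mu_t\ge\mu_s(1+\kappa(\theta_t-\theta_s)^2)$ at $x$. Since $81\kappa\le1$, taking logarithms shows that the sum of $(\theta_t-\theta_s)^2$ over these intervals is at most $2\ln(1/\alpha)/\kappa$.

On these intervals, $|w_t-w_s|\le144|\theta_t-\theta_s|$. At most one other interval has a nonzero increment, and that increment is at most 12 in absolute value. Lemma 4 applies with $Q=O(\ln^2(1/\alpha))$.

(b) Write $(|y|-\alpha)_+=\max_{|u|\le1}(uy-\alpha|u|)$ in each penalty. Minimizing $J_b$ becomes a convex–concave problem on the compact set $\Theta\times[-1,1]^b$, so it has a saddle point. For fixed $u$, the minimizer in $\theta$ is unique on the support of $\mathcal D$. It is the clipping $\theta_u$ to $[1/12,9]$ of
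$$\frac1{\mu_{b-1}}\Big(\sum_{s<b}(\mu_s-\mu_{s-1})\theta_s-\frac12\sum_{s\le b}u_s\psi_s\Big).$$
So some $\theta_u$ minimizes $J_b$, and the family $\{\theta_u\}$ is known to the learner.

The value $J_b(\theta_u)$ is $\alpha^{-O(1)}$-Lipschitz in $u$. Hence a grid of $\exp(\alpha^{-O(1)})$ vectors $u$ contains a minimizer up to $1/(2B)$. All integrands are bounded by $\alpha^{-O(1)}$. By Hoeffding's inequality, $\alpha^{-O(1)}$ fresh points estimate $J_b$ on the whole grid within $1/(4B)$, with the required probability. The learner picks the grid point with the least estimate.

(c) Let $J_0=0$ and $j_b=J_b(\theta_b)$. Define
$$J_s^+(\theta)=J_s(\theta)+\mathcal D[(\mu_s-\mu_{s-1})(\theta-\theta_s)^2].$$
This is $\mathcal D[\mu_s\theta^2]$ plus a convex function. It equals $j_s$ at $\theta_s$ and is at least $j_s-1/B$ on $\Theta$. Evaluating it at $(\theta+\theta_s)/2$ gives
$$J_s^+(\theta)\ge j_s-2/B+\tfrac12\mathcal D[\mu_s(\theta-\theta_s)^2].$$
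For $t>s$, the function $J_t$ is at least $J_s^+$ plus the $t$-th penalty. Therefore
$$j_t-j_s+2/B\ge\tfrac12\mathcal D[\mu_s(\theta_t-\theta_s)^2]+\big(|\mathcal D[\theta_t\psi_t]-z_t|-\alpha\big)_+.\tag{7}$$

Assume inductively that $\mathcal D[\mu_s]\le2$ for $s<b$. Comparison with $\theta^*$ gives $j_t\le81\cdot2+1=163$ for $t\le b$. Summing (7) over the intervals of one scale in $(0,b]$, the left side telescopes, and
$$\sum\mathcal D[\mu_s(\theta_t-\theta_s)^2]\le330.$$
Hence $\mathcal D[\mu_b]\le1+330\kappa\ell\le2$.

Finally, suppose all $B$ examples satisfy the inequality in the statement. Let $\Delta_b^2=\mathcal D[(\theta_b-\theta_{b-1})^2]$. For $(s,t)=(b-1,b)$, the right side of (7) is at least
$$\Delta_b^2/2+(\alpha-12\Delta_b)_+\ge\alpha^2/1152.$$
Summing over $b$ gives $B\alpha^2/1152\le165$, which contradicts the choice of $B$. ∎

**Theorem 4.** *There is an absolute constant $C$ with the following property. Given $k\ge2$, $\Gamma\ge1$ and $\epsilon,\delta\in(0,1/2)$, some procedure uses*
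$$\tilde O\Big(\frac{(k\Gamma^2)^{1/3}}\epsilon+\epsilon^{-C}\Big)$$
*points and, for every $\mathcal D$ and every user, with probability at least $1-\delta$ answers within $\epsilon$ every query $f_t$ such that $t\le k$ and $\gamma_2(\mathcal F_t)\le\Gamma$.*

*Proof.* We may assume that the user switches to zero queries as soon as the radius would exceed $\Gamma$. Put $\alpha=\epsilon/6$.

The procedure makes at most $\lceil\log_2(2/\delta)\rceil$ *attempts*. Each has a new learner and a new copy of the estimator of Lemma 5, on fresh data, with $\Gamma'=O(\Gamma\ln^2(1/\alpha))$. The procedure also holds a *check sample* of size $O(\alpha^{-2}\ln(k/\delta))$. When the learner has seen $b$ examples, a query $f_t$ is handled as follows.

1. Submit $w_bf_t$ to the estimator and obtain $a_t$. Let $v_t$ be the mean of $f_t$ on the check sample.
2. If $|a_t-v_t|\le5\alpha$, return $a_t$.
3. Otherwise return $v_t$, replace the check sample by a fresh one, and give the learner the example $(w_bf_t,a_t)$.

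An attempt ends at its $B$-th example. The total sample size is as stated.

*Accuracy.* While a check sample is in use, the queries coincide with those of the run in which all its checks pass. That run is independent of the check sample. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $|v_t-\mathcal D[f_t]|\le\alpha$ for all $t$. On this event, every returned answer has error at most $6\alpha=\epsilon$.

*The attempts do not run out.* Condition on the history before an attempt. Regard the user, the learner and the check samples together as the user of the estimator, and pad its queries with zeros to length $k$. By Lemma 6(a) and submultiplicativity, these queries always have kernel radius at most $\Gamma'$. By Lemmas 5 and 6(b), with probability at least $1/2$ a function $\theta^*$ exists and all learner steps succeed. Call such an attempt *good*.

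Consider a good attempt with accurate checks. Every example has $|a_t-\mathcal D[f_t]|>4\alpha$. Also $\theta_bw_bf_t=f_t1[\mu_b<1/\alpha]$, whose mean is within $2\alpha$ of $\mathcal D[f_t]$ because $\mathcal D[\mu_b]\le2$. So every example has $|\mathcal D[\theta_bw_bf_t]-a_t|>2\alpha$. By Lemma 6(c), the attempt never reaches $B$ examples.

The probability that all attempts are started and none is good is at most $\delta/2$. ∎

### B. Lower bound

The attack of [7], [8] uses Boolean queries with large kernel radius. We instead round a common random value to a grid of step $1/M$, independently at each support point. This divides the radius by about $M$, at the cost of $M^2$ times as many queries. The scores are those of Tardos [18].

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $\Gamma\ge13\log_2k$ and $\epsilon\le1/4$, and suppose*
$$\lceil4\epsilon m\rceil\le c\min\big\{\sqrt k,\ (k\Gamma^2/\log^2k)^{1/3}\big\}.$$
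*Then there is a finite domain on which every procedure using $m$ points fails for some distribution and user. The user asks at most $k$ queries, always with kernel radius at most $\Gamma$. With probability at least $3/4$, the procedure refuses a query or errs by more than $\epsilon$.*

*Proof.* Put
$$n=\lceil4\epsilon m\rceil,\quad N=64n,\quad\Lambda=\sqrt2(\log_2k+2),\quad M=\lceil3\Lambda\sqrt N/\Gamma\rceil.$$
Then $3\Lambda\le\Gamma$. For $c$ small enough, we also have $\sqrt k\ge2000Mn$.

*The distribution.* The domain is $\{\bot\}\cup([N]\times\mathbb Z_{M+1}^k)$. Draw independent uniform *pads* $P_j\in\mathbb Z_{M+1}^k$. Let $\mathcal D$ put mass $4\epsilon/N$ on each $(j,P_j)$ and the rest on $\bot$. It suffices to prove the claim on average over the pads. Let $S$ be the set of indices $j$ seen in the sample, so that $\mathrm E|S|\le n$.

*The queries.* The user keeps a score for each $j$, initially zero. An index is *accused* permanently once its score exceeds $8\sqrt k$. In round $t$, the user draws values $v_{t,j}\in\{0,\dots,M\}$ as follows.

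- With probability $1/4$, all values are $0$.
- With probability $1/4$, all values are $M$.
- Otherwise, draw $l$ uniformly from $\{0,\dots,M-1\}$ and $p\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$. Set $v_{t,j}=l+b_j$, with independent $b_j\sim\mathrm{Bernoulli}(p)$.

If $j$ is not accused and $z_s=P_{j,s}$ for all $s<t$, the query takes the value
$$f_t(j,z)=\frac{(v_{t,j}-P_{j,t}+z_t)\bmod(M+1)}M.$$
It is zero everywhere else.

Let $a$ be the answer divided by $4\epsilon$ and clipped to $[0,1]$. A refusal counts as an error, with $a=0$. In a round of the third kind, each unaccused score is increased by $a(b_j-p)/\sqrt{p(1-p)}$.

The user stops after the first error, after more than $N/4$ accusations, or after $k$ rounds, whichever comes first. Let $k^*$ be the number of rounds played.

*The kernel radius.* For a point $(j,z)$, let $s$ be the first round in which $j$ is already accused or $z_s\ne P_{j,s}$. Then $f_t(j,z)=(v_{t,j}/M)\,1[t<s]$, except possibly at $t=s$.

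The matrix $(v_{t,j}/M)$ is the sum of a matrix with constant rows and a matrix with $N$ columns and entries in $[0,1/M]$. Its radius is therefore at most $1+\sqrt N/M$. The mask $1[t<s]$ has radius at most $\Lambda$, by Lemma 4 with $Q=1$. The exceptional entries, at most one per column, have radius at most 1. The total is at most $\Lambda(1+\sqrt N/M)+1\le\Gamma$.

*Few indices are accused.* Condition on the sample, the earlier rounds with their pad coordinates, and the state of the procedure. The query depends on the current draws only through the residues $v_{t,j}-P_{j,t}$ of the unaccused indices. For $j\notin S$, these residues are uniform and independent of the draws. So the law of $a$ given the draws depends only on the values $v_{t,j}$ at unaccused $j\in S$.

The score of each $j\notin S$ is thus a martingale whose increments have variance at most 1. By Doob's maximal inequality, $j$ is accused with probability at most $1/64$. The expected number of accusations is at most $n+N/64=2n$. It follows that more than $N/4=16n$ occur with probability at most $1/8$.

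*The scores in $S$ grow.* Under the same conditioning, let $A_l(p)=\mathrm E[a\mid l,p]$. This is a polynomial in $p$, and differentiating the Bernoulli product law gives
$$\sum_{j\in S\text{ unaccused}}\mathrm E[a(b_j-p)\mid l,p]=p(1-p)A_l'(p).$$
Also $A_l(1)=A_{l+1}(0)$, since in both cases all values equal $l+1$. Integrating over $p$ and summing over $l$, the expected increase of the total score of $S$ is
$$\frac{A_{M-1}(1)-A_0(0)}{2\pi M}.$$

The two terms in the numerator are the expected answers in rounds of the second and first kind. The rescaled true means in those rounds are at least $3/4$ and exactly $0$, and the rescaled tolerance is $1/4$. If $e_t$ is the conditional probability of an error in round $t$, the numerator is therefore at least $1/4-4e_t$.

At most one error occurs, so $\mathrm E\sum_{t\le k^*}e_t\le1$. The expected final score of $S$ is thus at least $(\mathrm Ek^*/4-4)/(2\pi M)$.

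On the other hand, a final score exceeds $8\sqrt k$ by at most one increment. Given the sample, the largest absolute increment of a score has expectation at most $\sqrt k$, because the squared increments sum to at most $k$ in expectation. So the expected final score of $S$ is at most $9n\sqrt k$. Comparing the two bounds,
$$\mathrm Ek^*\le16+72\pi Mn\sqrt k\le k/8.$$
Hence $\Pr(k^*=k)\le1/8$. A run without an error has $k^*=k$ or more than $N/4$ accusations, so it has probability at most $1/4$. ∎

## VI. Comparison with Bounds from Differential Privacy

For arbitrary queries, $V_1\le\sum_t\mathrm{Var}_{\bar x}(f_t)\le k/4$. Theorem 3 thus recovers the rate $\tilde O(\sqrt k/\epsilon^2)$ of [4], with a dependence on variances like that of [9], [10]. Those analyses add up a cost for each query, whereas $d_k$ charges at most one unit for each direction. If the queries have rank $D$ on the sample, then $O((D+\log(k/\delta))/\epsilon^2)$ points suffice, even when every query has constant variance.

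For accurate answers alone, the benchmark is the bound $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$ of [6], which cannot be improved for arbitrary queries. Theorem 4 lowers its leading term by a factor of $(\sqrt k/\Gamma^2)^{1/3}$, up to logarithms. For polylogarithmic $\Gamma$ and $m\ge\mathrm{poly}(1/\epsilon)$, the number of queries that a holdout supports rises from $\tilde\Theta((\epsilon m)^2)$ to $\tilde\Theta((\epsilon m)^3)$.

For fixed $\epsilon$, Theorems 3 and 5 show that SpectraBound is optimal up to logarithms for all $\Gamma\ge13\log_2k$ at once. Theorem 5 also shows that no way of answering can rescue the stopping rule of [1]. Its attack uses polynomially many queries, so $R^{\mathcal F_k}_{\bar x}=O(\sqrt{\log m/m})$ throughout. As in [8], the attack uses an exponentially large domain. On small domains, bounds that depend on $\log|\mathcal X|$ apply [4], [6].

## VII. Conclusion

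Overfitting can be certified from the queries actually asked, provided one measures their localized span as well as the queries themselves. A kernel class identified only in hindsight reduces the cost of adaptivity from $k^{1/2}$ to $k^{1/3}$, and no further.

Two questions remain open. The additive term $\epsilon^{-C}$ in Theorem 4 is not optimized, and we do not know whether it can be lowered to $\epsilon^{-2}$. We also do not know the optimal dependence on $\epsilon$, for a given kernel radius, when the sample means must stay accurate too.
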